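# NEAR-BEST SPARSE APPROXIMATION WITH THE RAND PPM CONVERTER: A SHARP THRESHOLD IN THE RAMP DURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random pulse-position-modulation (rand PPM) converter records when randomly started ramps meet its input, so its sampling times depend on the signal. We determine when it can approach the best $s$-term approximation at sub-Nyquist rates. Fix a periodic, band-limited input within full scale, with $N$ Fourier coefficients, and let each ramp last a fixed number $D$ of Nyquist periods. For $D<2/\pi$, a near-linear-time decoder uses $O_D(s\log(2s)\log N+s\epsilon^{-2}\log N)$ ramps and, with high probability, attains $1+\epsilon$ times the best $s$-term error, plus a noise term and a chosen tolerance. The error in each reading may depend on the signal and on that ramp's start, but not on the other starts. At $D=2/\pi$ the same holds with an additive $\epsilon$. For every $D>2/\pi$, any noise-stable decoder needs $\Omega(N)$ ramps for either guarantee once $\epsilon$ and the tolerance are small, even if $s=1$. A constant factor remains attainable for every $D$, under arbitrary reading errors. For large $D$ and $s\ge D$, the best such factor, applied to tail and noise together, is $D^{\Theta(D)}$.

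***Index Terms*—** Analog to digital conversion, compressive sampling, signal-dependent sampling, sparse Fourier approximation

## 1. INTRODUCTION

Time-based converters save power by measuring a delay instead of a voltage. Yenduri, Gilbert, Flynn and Naraghi [1] randomized the ramps of such a converter so that it can acquire compressible signals below the Nyquist rate; see also [2]. Their Theorem 1 states that $O(s/\epsilon^2)$ ramps give, with probability $1-O(\epsilon^2)$, a squared error of at most $2/(1-\alpha)$ times the best $s$-term squared error, up to a tolerance and a noise term with an unspecified constant. It assumes a random input phase and a gap, measured by $\alpha$, after the $s$-th largest coefficient. Its proof is a sketch.

More is known when the sampling times do not depend on the signal. Designed times give near-best approximation from $O(s\log N)$ samples at fixed accuracy [3]. In arbitrary dimension, $O(s\log s\log N)$ uniform samples suffice [4], and $O(s\epsilon^{-2}\log(s/\epsilon)\log N)$ designed samples give the factor $1+\epsilon$ with fast decoding [5]. These results do not apply to ramp crossings, whose distribution is unknown and correlated with the input. The theory of bounded Riesz systems [6] tolerates an unknown sampling density, but gives only constant-factor bounds that depend on its conditioning.

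We show that the resulting loss can be removed when the input cannot rise faster than the ramp, and that this condition is sharp. Theorem 1 gives the factor $1+\epsilon$ for the actual crossing times, under a slope margin and for the local errors defined in Section 2. It needs no gap, random phase or tail estimate, and its failure probability $\delta$ costs only $\log(1/\delta)$. For fixed ramp and margin, its count is no larger than those of [4, 5]. Theorem 5 gives a constant factor for every ramp duration, and Theorem 7 gives the lower bounds. Our counts exceed the one stated in [1] by logarithmic factors. Theorem 7(c) shows that a factor $\log(N/s)$ is necessary for a noise term like ours.

The method treats each reading as a pulse. The fact that a pulse-width-modulated waveform carries its input in the baseband is classical [7]. The constant $2/\pi$ occurs in the Nyquist-rate pulse-width sampling theorem of [8], and monotonicity of a signal plus a ramp is used in [9]. We also borrow cross-fitting [10], trimmed means [11] and hard thresholding at an enlarged sparsity [12]. The main new steps are a variance bound for differences of pulses (Lemma 2) and the indistinguishable inputs of Theorem 7(a).

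## 2. HARDWARE DESIGN

Time is measured in Nyquist periods. An *input* is a real function
$$x(t)=\sum_{-N/2\le f<N/2}X_fe^{2\pi jft/N},\qquad |x|\le1 .$$
Polynomials $h,z$ with these frequencies have coefficient vectors $H,Z$, and $\|h\|^2=N^{-1}\int_0^N|h|^2=\|H\|_2^2$. We have $\|h'\|\le\pi\|h\|$, and Bernstein's inequality gives $|x'|\le\pi$. Let $[Z]_k$ keep the $k$ largest entries of $Z$, and put
$$X_{(s)}=[X]_s,\qquad \kappa=\|X-X_{(s)}\|_2 .$$

The converter uses $K\le N$ ramps. As in [1], the start $\tau_i$ is uniform on $[(i-1)T,iT]$, where $T=N/K$. We take the starts to be exactly independent. If $D\le T$, two alternating ramp generators realize this clock.

A ramp started at $\tau$ is the line $\ell_\tau(u)=-1+\sigma(u-\tau)$, with $\sigma=2/D$. It spans full scale on $I_\tau=[\tau,\tau+D]$, and first meets the input at
$$t_x(\tau)=\min\{u:\ell_\tau(u)\ge x(u)\}\in I_\tau .$$
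Put $t_i=t_x(\tau_i)$ and $y_i=x(t_i)$.

The decoder receives $\tau_i$ and $\tilde y_i=y_i+\xi_i$. We assume $|\tilde y_i|\le1$, since clipping only reduces the error. The reported time is $\tilde t_i=\tau_i+(\tilde y_i+1)/\sigma=t_i+\xi_i/\sigma$. The noise level is $\eta=\|\xi\|_2/\sqrt K$.

The errors are *local* if each $\xi_i$ is a function of $x$, of $\tau_i$, and of auxiliary randomness independent of the clock and the decoder. This covers any fixed error vector, quantization of the delay, and biased or correlated circuit noise.

## 3. RECONSTRUCTION ALGORITHMS

### 3.1. The measurement matrix

Let $\mathbf b(u)=(e^{2\pi jfu/N})_f$. Then $y=BX$, where $B$ has rows $\mathbf b(t_i)$. If $x'\le\sigma$, the crossing times have average density $(1-x'/\sigma)/N$. The estimate $K^{-1}B^Hy$ therefore converges to the in-band spectrum of $x-xx'/\sigma$, and additional ramps do not remove this bias.

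We use pulses instead. For a measurable $N$-periodic $g$ with values in $[-1,1]$, define
$$P(\tau,g)=\sigma\int_{I_\tau}1[\ell_\tau(u)<g(u)]\,\overline{\mathbf b(u)}\,du,\qquad \bar P_i(g)=\frac1T\int_{(i-1)T}^{iT}P(\tau,g)\,d\tau .$$
If $x'\le\sigma$, the part of $I_{\tau_i}$ where the ramp is below $x$ is exactly $[\tau_i,t_i)$. So $P(\tau_i,x)$ is observed, up to noise, as
$$\tilde P_i=\sigma\int_{\tau_i}^{\tilde t_i}\overline{\mathbf b(u)}\,du .$$

Throughout, $e_0$ is the unit vector at frequency zero, $C_D$ denotes constants depending only on $D$, and
$$q=\lceil\ln(14N/\delta)\rceil,\qquad \beta=2(1+\pi D),\qquad h_i^*=\max_{I_{\tau_i}}|h| .$$

### 3.2. ALGORITHM 1: Pulse averaging

> **INPUT:** $N,s,D,\delta,\theta$ and $(\tau_i,\tilde y_i)$, $i=1,\dots,K$.
> **OUTPUT:** an $s$-term estimate $\tilde X$.
>
> Split the ramps into two folds by independent fair coins. For each fold $A$:
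> 1. Run ALGORITHM 2 on the *other* fold, obtaining $z$. Let the pilot $g$ be $\operatorname{Re}z$ clipped to $[-1,1]$.
> 2. For $i\in A$, let $\tilde m_i$ be $\sigma$ times the measure of the symmetric difference of $[\tau_i,\tilde t_i)$ and $\{u\in I_{\tau_i}:\ell_{\tau_i}(u)<g(u)\}$.
> 3. Let $Q$ index the $\min(3q,|A|)$ largest $\tilde m_i$, and set
> $$V_A=\frac1K\sum_{i\in A}\bar P_i(g)+\frac1K\sum_{i\in A\setminus Q}\big(\tilde P_i-P(\tau_i,g)\big).$$
>
> Let $V$ be the sum of the two vectors $V_A$, minus $e_0$. Return $\tilde X=[V]_s$.

**Theorem 1** *Fix $D>0$, an input $x$, and $\epsilon,\delta,\theta\in(0,1)$. Let the errors be local.*

*(a) Suppose that $x'\le\rho\sigma$ everywhere, where $0\le\rho<1$, and that*
$$K\ge C_D\,s\left(\log(2s)\log N+\frac{\log(N/\delta)}{(1-\rho)\epsilon^2}\right).\tag{1}$$
*Then, with probability at least $1-\delta$,*
$$\|X-\tilde X\|_2\le(1+\epsilon)\,\|X-X_{(s)}\|_2+7(1+\pi D)\eta+\theta\tag{2}$$
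*and $\|X-V\|_\infty\le\epsilon\kappa/\sqrt s+2\eta+\theta$.*

*(b) Suppose only that $x'\le\sigma$, and that (1) holds with the factor $1-\rho$ deleted. Then, with probability at least $1-\delta$,*
$$\|X-\tilde X\|_2\le\kappa+\epsilon+7(1+\pi D)\eta+\theta .$$

*The algorithm uses $C_DN\operatorname{polylog}(N/\theta)$ arithmetic operations.*

By Bernstein's inequality, part (a) covers every input when $D<2/\pi$, with $\rho=\pi D/2$. Part (b) covers every input when $D=2/\pi$.

### 3.3. Analysis of ALGORITHM 1

The first lemma says that pulses are unbiased, and that subtracting the pilot's pulses makes their variance proportional to the pilot's squared error.

**Lemma 2** *We have $K^{-1}\sum_i\bar P_i(x)=X+e_0$. For $g$ as above, let $E_\tau\subset I_\tau$ be the set where exactly one of $\ell_\tau<x$ and $\ell_\tau<g$ holds, and put $m(\tau)=\sigma|E_\tau|$. Then $\|P(\tau,x)-P(\tau,g)\|_\infty\le m(\tau)\le2$. If $x'\le\rho\sigma$ with $\rho<1$, then*
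$$\frac1N\int_0^Nm(\tau)^2\,d\tau\le\frac{4}{1-\rho}\,\|x-g\|^2 .\tag{3}$$

**Proof:** For fixed $u$, the starts with $u\in I_\tau$ and $\ell_\tau(u)<x(u)$ have measure $(x(u)+1)/\sigma$. Fubini's theorem and periodicity give the identity. The bounds on $m$ are immediate.

Put $t=t_x(\tau)$. Among sets of given measure, the interval centered at $t$ minimizes $\int|u-t|\,du$. Hence $|E_\tau|^2\le4\int_{E_\tau}|u-t|\,du$. For $u\in E_\tau$, the value $\ell_\tau(u)$ lies between $x(u)$ and $g(u)$, so
$$(1-\rho)\sigma|u-t|\le|\ell_\tau(u)-x(u)|\le|g(u)-x(u)| .$$
Thus $m(\tau)^2\le\frac{4\sigma}{1-\rho}\int_{E_\tau}|g-x|$. For fixed $u$, the starts with $u\in E_\tau$ have measure $|g(u)-x(u)|/\sigma$. Integration in $\tau$ gives (3). ∎

No regularity of $g$ was used. This matters because the pilot need not obey a slope bound.

**Lemma 3** *Let $(m_i,R_i)$ be at most $K$ independent pairs, with $R_i\in\mathbb C^N$, $\|R_i\|_\infty\le m_i$ and $K^{-1}\sum\mathbb Em_i^2\le v^2$. Put $M=v\sqrt{K/q}$ and $Q^*=\{i:m_i>M\}$. With probability at least $1-e^{-q}$,*
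$$|Q^*|\le3q,\qquad K^{-1}\sum_{i\notin Q^*}m_i^2\le3v^2 .$$
*With probability at least $1-4Ne^{-q}$,*
$$\frac1K\Big\|\sum_{i\notin Q^*}R_i-\sum_i\mathbb ER_i\Big\|_\infty\le5v\sqrt{q/K}.$$

**Proof:** We may assume $v>0$. The variables $\min(m_i^2/M^2,1)$ lie in $[0,1]$, and their sum $Y$ has mean at most $q$. Hence $\mathbb Ee^Y\le e^{(e-1)q}$ and $\Pr(Y>3q)\le e^{-q}$. This proves the first assertion.

Truncation changes the normalized mean by at most $v^2/M=v\sqrt{q/K}$. The centered truncated terms are bounded by $2M$ and have total variance at most $Kv^2$. By the Bernstein tail bound, each real or imaginary coordinate of their normalized sum is at most $(\sqrt2+4/3)v\sqrt{q/K}$ in modulus, except with probability $2e^{-q}$. A union bound finishes the proof. ∎

The next lemma transfers a restricted isometry theorem to points that are neither uniform nor identically distributed.

**Lemma 4** *Let $u_1,\dots,u_K$ be independent points of $\mathbb R/N\mathbb Z$ whose average law has density at most $\Lambda/N$. Let $\chi_i\in\{0,1\}$ be independent of each other and of the points, and let $0<\gamma\le1$. If $N\ge K\ge C(\Lambda,\gamma)\,k(\log(2k)\log N+q)$, then with probability at least $1-e^{-q}$ every $k$-term $h$ satisfies*
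$$\Big|\frac1K\sum_i\big(\chi_i|h(u_i)|^2-\mathbb E\chi_i|h(u_i)|^2\big)\Big|\le\gamma\|h\|^2 .$$

**Proof:** We use two known results.

* *Burstein, Iosevich and Krause* [13, Theorem 1.6]. Let $\Sigma\subset\mathbb Z_n$ contain each point independently with probability $p=m/n$. Suppose $0<\varepsilon<1/4$ and $C_\varepsilon k\log(2k)\log(2en/k)\le m\le n/2$. With probability $1-O(n^{-2})$, every $k$-term function $h$ on $\mathbb Z_n$ with mean square one satisfies $|\sum_\Sigma|h|^2-m|\le\varepsilon m$.
* *Talagrand's inequality* [14]. Let $Y$ be the supremum of the absolute values of a family of sums of independent centered terms. If the terms are bounded by $k$ and each sum has variance at most $\mathcal V$, then $Y\le2\mathbb EY+O(\sqrt{\mathcal Vq}+kq)$ with probability at least $1-e^{-q}$.

Round the points to a uniform grid of $n=N^3$ sites. For a unit $k$-term $h$ we have $|h|^2\le k$, and rounding changes $|h|^2$ by at most $2\pi/N$. This is negligible because $N\ge C(\Lambda,\gamma)$.

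For real weights $c$ on the grid, define the seminorm $\Phi(c)=\sup_h|\sum_uc_u|h(u)|^2|$, over unit $k$-term $h$. Take $m=\Lambda K$ and $\varepsilon=\gamma/(100\Lambda)$. For independent copies $\Sigma,\Sigma'$, the first result gives
$$\mathbb E\Phi(1_\Sigma-1_{\Sigma'})\le2\varepsilon m+O(1).$$

By symmetrization and Jensen's inequality,
$$\mathbb E\Phi\Big(\sum_i\big(\chi_i1_{u_i}-\mathbb E\chi_i1_{u_i}\big)\Big)\le2\,\mathbb E\Phi\Big(\sum_i\pm1_{u_i}\Big),$$
with independent random signs. Replace each signed point by a Poisson(1) number of independent copies, and call the resulting weight vector $c$. Take the original signed point as the first copy. Conditioning on these points gives $\mathbb E\Phi(\sum_i\pm1_{u_i})\le(1-e^{-1})^{-1}\mathbb E\Phi(c)$.

The occupation numbers of the sites are now independent Poisson variables. Their means are at most $p$ and sum to $K$. Deleting all multiply occupied sites changes $\mathbb E\Phi(c)$ by at most $kpK\le\Lambda K/N$. The remaining coordinates are independent and symmetric in $\{0,\pm1\}$, and each is nonzero with probability at most $p\le2p(1-p)$. They therefore have the law of an independent thinning of $1_\Sigma-1_{\Sigma'}$. By Jensen's inequality, thinning does not increase $\mathbb E\Phi$.

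The expected supremum for the rounded points, before division by $K$, is thus at most $8\varepsilon m+O(1+\Lambda K/N)\le\gamma K/8$. Apply Talagrand's inequality with $\mathcal V=k\Lambda K$. ∎

Apply Lemma 4 to the starts, with sparsity $3k$, where $k=O_D(s)$ is fixed in Section 3.4. We have
$$h_i^*\le|h(\tau_i)|+\int_0^D|h'(\tau_i+u)|\,du,\tag{4}$$
and translates of $h'$ are as sparse as $h$. Minkowski's inequality now gives, except with probability $e^{-q}$,
$$\frac1K\sum_i(h_i^*)^2\le\beta^2\|h\|^2\quad\text{for all $3k$-term }h.\tag{5}$$

**Proof of Theorem 1:** Theorem 5 below shows that, except with probability $4e^{-q}$, (5) holds and both pilots satisfy
$$\|x-g\|\le\Gamma_D(\kappa+\eta)+\theta .\tag{6}$$
Here we use that taking real parts and clipping do not increase the distance to $x$. The running time and finite precision are treated in Section 3.5.

*One fold.* Fix $A$. Condition on the coins, the auxiliary randomness and the starts outside $A$. Since the errors are local, the pilot $g$ for $A$ is now fixed, and the starts in $A$ remain independent and uniform. Put
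$$R_i=P(\tau_i,x)-P(\tau_i,g),\qquad m_i=m(\tau_i).$$
By Lemma 2, Lemma 3 applies with $v=2(1-\rho)^{-1/2}\|x-g\|$ in case (a), and with $v=2$ in case (b). Since $\mathbb ER_i=\bar P_i(x)-\bar P_i(g)$, we have
$$V_A-\frac1K\sum_{i\in A}\bar P_i(x)=U_A+W_A,$$
where
$$U_A=\frac1K\Big(\sum_{A\setminus Q}R_i-\sum_A\mathbb ER_i\Big),\qquad W_A=\frac\sigma K\sum_{A\setminus Q}\int_{t_i}^{\tilde t_i}\overline{\mathbf b(u)}\,du .$$

On the events of Lemma 3, $|Q^*|\le|Q|$. Match each $i\in Q^*\setminus Q$ to a distinct $i'\in Q\setminus Q^*$. Since $|\tilde m_i-m_i|\le|\xi_i|$ and $\tilde m_i\le\tilde m_{i'}$,
$$m_{i'}\le M,\qquad m_i\le M+|\xi_i|+|\xi_{i'}| .$$
Unmatched members of $Q\setminus Q^*$ also have mass at most $M$. Therefore $\sum_{Q\triangle Q^*}m_i\le6qM+\sqrt{6q}\,\|\xi\|_2$, and Lemma 3 gives
$$\|U_A\|_\infty\le11(v+\eta)\sqrt{q/K}.$$

*Both folds.* The total failure probability is at most $(8N+6)e^{-q}\le\delta$. By Lemma 2, $V-X=U+W$, where $U$ and $W$ are the sums over the two folds. By (1) and (6),
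$$\|U\|_\infty\le\frac{\epsilon(\kappa+\eta+\theta)}{10\sqrt s}\ \text{ in case (a)},\qquad \|U\|_\infty\le\frac{\epsilon}{10\sqrt s}\ \text{ in case (b)}.$$
Also $\|W\|_\infty\le K^{-1}\sum|\xi_i|\le\eta$, which gives the coordinatewise bound. For any $2s$-term $H$, (5) gives
$$|\langle W,H\rangle|\le K^{-1}\sum_i|\xi_i|h_i^*\le\beta\eta\|H\|_2 .$$
So $W$ has norm at most $\beta\eta$ on any $2s$ coordinates.

*Truncation.* Let $S$ and $S'$ index the $s$ largest entries of $X$ and $V$, and put $\mathcal E=\|(V-X)_{S\cup S'}\|_2$. Since $\|V_{S\setminus S'}\|_2\le\|V_{S'\setminus S}\|_2$, we have $\|X_{S\setminus S'}\|_2\le\|X_{S'\setminus S}\|_2+\sqrt2\,\mathcal E$. The norm of $X$ outside $S'$ is thus at most $\kappa+\sqrt2\,\mathcal E$. Hence
$$\|X-\tilde X\|_2\le\kappa+3\mathcal E\le\kappa+3\sqrt{2s}\,\|U\|_\infty+3\beta\eta .$$
This proves both parts, with $\theta/2$ left over for numerical error. ∎

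### 3.4. ALGORITHM 2: Trimmed thresholding

The pilot must cope with two difficulties. A long ramp never samples some parts of the input, and a reading error displaces the sampling time itself. Lemma 6 handles the first. For the second, we penalize violations of the amplitude bound at a few extra points of each ramp, which requires no extra measurements.

With $a=a(D)$ from Lemma 6, set
$$J=\lceil2\pi\beta D/a\rceil,\quad L=\beta\sqrt{J+1},\quad \mu=\frac1{16L^2},\quad \nu=\frac{\mu a^2}{256},\quad k=\lceil10s/\nu^2\rceil .$$
Let $u_{i0}=\tilde t_i$ and $u_{il}=\tau_i+lD/J$ for $1\le l\le J$. Put $r_{i0}=z(u_{i0})-\tilde y_i$. For $l\ge1$, let $r_{il}$ be $z(u_{il})$ minus its nearest point in $[-1,1]\subset\mathbb C$. Define
$$\phi_i(Z)=\sum_{l=0}^J|r_{il}|^2,\qquad G_i(Z)=\sum_{l=0}^Jr_{il}\,\overline{\mathbf b(u_{il})}.$$
The function $\phi_i$ is convex, with gradient $2G_i$.

> **INPUT:** $N,K,s,D,\delta,\theta$ and the readings of one fold $A$.
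> **OUTPUT:** a $k$-term vector $Z$.
>
> Start from $Z=0$ and repeat $\lceil2\nu^{-1}\ln(4/\theta)\rceil$ times:
> 1. Let $Q$ index the $\min(3q,|A|)$ largest $\phi_i(Z)$, $i\in A$.
> 2. Set $\tilde G=K^{-1}\sum_{i\in A\setminus Q}G_i(Z)$ and $Z\leftarrow[Z-\mu\tilde G]_k$.

**Theorem 5** *For every $D>0$ there is $\Gamma_D\le(2+D)^{O(1+D)}$ with the following property. Fix any input, and let $K\ge C_Ds(\log(2s)\log N+\log(N/\delta))$. With probability at least $1-4e^{-q}\ge1-\delta$, (5) holds and, for both folds and all error vectors $\xi$,*
$$\max\{\|X-Z\|_2,\ \|X-[Z]_s\|_2\}\le\Gamma_D(\kappa+\eta)+\theta .$$

**Lemma 6** *The average law of the $t_i$ modulo $N$ has density at most $\Lambda/N$, where $\Lambda=1+\pi D/2$. There is $a=a(D)$, with $(2+D)^{-O(1+D)}\le a\le1$, such that every input and every $h$ in the band satisfy $K^{-1}\sum_i\mathbb E|h(t_i)|^2\ge4a^2\|h\|^2$.*

**Proof:** Put $\Psi(u)=\sup_{w\le u}\{w-(x(w)+1)/\sigma\}$. Then $t_x(\tau)\le u$ if and only if $\tau\le\Psi(u)$. The density is therefore $\Psi'/N$, and $0\le\Psi'\le\Lambda$.

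Since $u-D\le\Psi(u)\le u$, the integral of $\Psi'$ over any interval of length $2D$ is at least $D$. Hence the set $E=\{\Psi'\ge1/4\}$ occupies at least a fraction $1/(4\Lambda)$ of every such interval.

Kovrijkine's theorem [15] states the following. If $E$ occupies at least a fraction $\gamma$ of every interval of length $l$, and $F\in L^2(\mathbb R)$ has spectrum in an interval of length $b$, then
$$\|F\|_{L^2(E)}\ge(\gamma/C)^{C(lb+1)}\|F\|_{L^2(\mathbb R)} .$$
Apply it to $F(u)=h(u)\psi(\lambda u)$, with $\psi$ a band-limited Schwartz function, and let $\lambda\to0$. Periodicity of $h$ and $E$ gives the claim. ∎

**Proof of Theorem 5:** By Lemmas 4 and 6, except with probability $2e^{-q}$, both folds satisfy
$$K^{-1}\sum_{i\in A}|h(t_i)|^2\ge a^2\|h\|^2\quad\text{for all $3k$-term }h.\tag{7}$$
Let $w=x-x_{(s)}$. By (4), $K^{-1}\sum\mathbb E(w_i^*)^2\le\beta^2\kappa^2/4$. Except with probability $e^{-q}$, Lemma 3 gives a set $Q^*$ of at most $3q$ ramps with $K^{-1}\sum_{i\notin Q^*}(w_i^*)^2\le\beta^2\kappa^2$. Assume these events and (5). None of them involves $\xi$, and the rest of the proof is deterministic.

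Write
$$F(Z)=K^{-1}\sum_{A\setminus Q^*}\phi_i(Z),\qquad G=K^{-1}\sum_{A\setminus Q^*}G_i(Z),\qquad H=Z-X_{(s)},\qquad d=\|H\|_2 .$$
Choose $C_D$ so large that $\gamma:=6\sqrt{(J+1)kq/K}\le a/32$.

*The loss at the target.* We have $|x(\tilde t_i)-\tilde y_i|\le(1+\pi/\sigma)|\xi_i|\le\beta|\xi_i|$. At $X_{(s)}$, therefore, $|r_{i0}|\le w_i^*+\beta|\xi_i|$ and $|r_{il}|\le w_i^*$ for $l\ge1$. Thus
$$F(X_{(s)})\le L^2(\kappa+\eta)^2 .\tag{8}$$

*Growth of the loss.* If $|\tilde t_i-t_i|\le D/J$, use the bound $|h(u_{i0})|\le\sqrt{\phi_i(Z)}+w_i^*+\beta|\xi_i|$. Otherwise $J|\xi_i|>2$. In that case choose $l\ge1$ with $|u_{il}-t_i|\le D/J$, and use $|h(u_{il})|\le\sqrt{\phi_i(Z)}+w_i^*+2$. In both cases,
$$|h(t_i)|\le\sqrt{\phi_i(Z)}+w_i^*+(\beta+J)|\xi_i|+(D/J)(h')_i^* .$$
Take the norm $(K^{-1}\sum_{A\setminus Q^*}|\cdot|^2)^{1/2}$ on both sides. By (7) and $|h|^2\le2kd^2$, the left side is at least $(a^2-6kq/K)^{1/2}d\ge3ad/4$. By (5), the last term contributes at most $\pi\beta Dd/J\le ad/2$. Hence
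$$F(Z)\ge a^2d^2/32-(\beta+J)^2(\kappa+\eta)^2 .\tag{9}$$

*The gradient.* Let $|\Omega|\le3k$. Duality and (5) give $\|G_\Omega\|_2\le L\sqrt{F(Z)}$. Each index in $(A\cap Q^*)\setminus Q$ can be matched to a distinct index in $Q\setminus Q^*$ whose loss is at least as large. Since $\|G_i\|_\infty\le\sqrt{(J+1)\phi_i}$,
$$\|(\tilde G-G)_\Omega\|_2\le\frac{2\sqrt{3k(J+1)}}K\sum_{Q\setminus Q^*}\sqrt{\phi_i(Z)}\le\gamma\sqrt{F(Z)} .$$

*One step.* Let $S$ index $X_{(s)}$, let $S'$ be the $k$ indices kept in this step, and let $\Omega=S\cup S'\cup\operatorname{supp}Z$. Convexity gives $2\operatorname{Re}\langle G,H\rangle\ge F(Z)-F(X_{(s)})$. With $F=F(Z)$ and $L_1=L+\beta+J$, we obtain
$$\begin{aligned}\|H-\mu\tilde G_\Omega\|_2^2&\le d^2-\mu\big(F-F(X_{(s)})\big)+2\mu\gamma d\sqrt F+4\mu^2L^2F\\&\le d^2-\mu F/2+4\mu\gamma^2d^2+\mu F(X_{(s)})\\&\le(1-2\nu)d^2+\mu L_1^2(\kappa+\eta)^2 ,\end{aligned}$$
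where the last line uses (8) and (9).

Put $Y=Z-\mu\tilde G$. Since $S'$ holds its largest entries, $\|Y_{S\setminus S'}\|_2^2\le\frac s{k-s}\|Y_{S'\setminus S}\|_2^2$. The new distance $d_+=\|[Y]_k-X_{(s)}\|_2$ is therefore at most $(1+\nu/3)\|(Y-X_{(s)})_\Omega\|_2$. Hence
$$d_+^2\le(1-\nu)d^2+2\mu L_1^2(\kappa+\eta)^2 .$$
Initially $d\le1$, so at termination $d\le23L_1(\kappa+\eta)/a+\theta/4$. Both errors in the theorem are at most $\kappa+2d$. Take $\Gamma_D=1+46L_1/a$, which has the stated size by Lemma 6. ∎

### 3.5. Running time

Fix $\zeta=(\theta/N)^{C_D}$ and $n=O(\log(1/\zeta))$. With $n+1$ FFTs we obtain the degree-$n$ Taylor polynomial of an iterate on every unit interval, with uniform error at most $\zeta$. Conversely, expanding $\overline{\mathbf b(u)}$ about the integers reduces the Fourier transform of a point measure or a piecewise polynomial to local moments and $n+1$ FFTs.

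An iteration of ALGORITHM 2 therefore costs $C_DN\operatorname{poly}(n)$ operations. The residuals are Lipschitz in the computed values, so the ordering that defines $Q$ holds up to $O_D(\zeta)$. Each step acquires an additive error $\operatorname{poly}(N)\zeta$, which the contraction absorbs.

In ALGORITHM 1, use the clipped piecewise Taylor polynomial as the pilot. Lemma 2 permits this. The vector $T\bar P_i(g)$ is the integral of $\overline{\mathbf b(u)}$ against the length of
$$[\ell_{iT}(u),\ell_{(i-1)T}(u)]\cap[-1,g(u)] .$$
All required integrands are thus piecewise polynomial. Their pieces are determined by the signs of $O_D(N)$ polynomials of degree at most $n$ on unit intervals. Bisection, applied to the derivatives from the highest down, determines each sign outside a set of measure $O(n^2\zeta)$ in $\operatorname{poly}(n)$ operations.

The resulting errors in $V$ and in the $\tilde m_i$ are $\operatorname{poly}(N)\zeta$, which fits in the unused tolerance $\theta/2$. This gives the running time in Theorem 1.

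## 4. RESULTS AND DISCUSSION

We now show that the restrictions above come from the converter. A *decoder* is any randomized map from the starts and reported readings to $\mathbb C^N$. Its output need not be sparse.

**Theorem 7** *(a) For every $D>2/\pi$ there are $c,C>0$, depending only on $D$, such that the following holds for $K\le cN$. For every decoder there are an input and local errors such that, with probability at least $1/3$,*
$$\eta^2\le CK/N\qquad\text{and}\qquad\|X-\tilde X\|_2\ge\|X-X_{(1)}\|_2+c .$$

*For (b) and (c), suppose that a decoder achieves $\|X-\tilde X\|_2\le\Gamma(\kappa+\eta)+\theta$ with probability at least $3/4$, for each input and each choice of local errors. Here $\Gamma\ge1$ and $\theta\le1/(8\sqrt s)$, and $D_0,c_0>0$ are absolute constants.*

*(b) If $D_0\le D\le s\le N$, then $\Gamma\ge D^{c_0D}$, whatever the value of $K$.*

*(c) If $2\le s\le c_0N$, then $K\ge c(D,\Gamma)\,s\log(N/s)$.*

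Since $\kappa\le\|X-X_{(1)}\|_2\le1$, part (a) shows that above $2/\pi$ both guarantees of Theorem 1 require $K=\Omega(N)$ once $\epsilon,\theta\le c/4$ and $\delta<1/3$. This remains true for any fixed constant in front of $\eta$.

**The threshold.** *Proof of (a).* We build two random inputs that have different means but give identically distributed data. Constants depend only on $D$.

Fix $\omega_0\in(\sigma,\pi)$. As $N\ge1/c$ is large, there is a grid frequency $\omega\in[\omega_0,(\omega_0+\pi)/2]$. Let $\mathcal L$ be the law of the reading of $\cos(\omega t+\varphi)$, with $\varphi$ uniform. It does not depend on the start. Write its mean as $-b$.

The ramp lies below the tone for expected time $1/\sigma$ within $I_\tau$. Hence $b/\sigma$ is the expected time that it spends below the tone *after* the first crossing. Choose $w\in(0,1/2)$ and $\lambda>0$ with $\omega_0\cos(\pi w)=\sigma+\lambda$, and place an upward zero of the tone at the origin. The tone has slope at least $\sigma+\lambda$ on $[-w,w]$. A ramp with $-\lambda w<\ell_\tau(0)<0$ has crossed by time $-w$, yet lies below the tone throughout $[0,w]$. The probability of this position relative to some upward zero is bounded below. Thus $1\ge b\ge b_0(D)>0$.

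Divide each clock period into $M_0=\lceil(176/b_0)^2\rceil$ equal blocks, of length $L=N/(M_0K)$. Assign independent functions $x_l$ to the blocks, under one of two priors:

* $x_l(t)=\cos(\omega t+\varphi_l)$ with uniform phase, of pointwise mean $m=0$;
* $x_l$ is a constant drawn from $\mathcal L$, of mean $m=-b$.

Let $1_l$ be the indicator of block $l$. Let $\mathcal J$ be a periodic Jackson kernel (a normalized squared Fejér kernel) of angular bandwidth below $(\pi-\omega_0)/2$, whose mass beyond distance $d$ is $O(d^{-3})$. Put
$$x^\circ=\sum_l1_l\,x_l,\qquad x=\sum_l(1_l*\mathcal J)\,x_l .$$
The function $x$ lies in the band and is pointwise a convex combination of the $x_l$, so it is an input. On any ramp that starts in block $l$ at distance $d$ from its ends, $|x-x_l|\le\zeta:=C(1+d)^{-3}$. In particular, $\|x-x^\circ\|^2\le C/L$.

For a ramp starting in block $l$, report the reading of $x_l$. These errors are local. Distinct ramps start in distinct blocks, so under either prior the reported readings, given the starts, are independent with law $\mathcal L$.

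Both $t_x(\tau)$ and $t_{x_l}(\tau)$ lie between $t_{x_l}(\tau-\zeta/\sigma)$ and $t_{x_l}(\tau+\zeta/\sigma)$. The law of $x_l$ is translation invariant, so this interval has expected length $2\zeta/\sigma$. As $|\xi_i|\le2$, we get $\mathbb E(\xi_i^2\mid\tau_i)\le4\zeta$. Averaging over the starts gives $\mathbb E\eta^2\le C/L$. So $\eta^2\le C'K/N$ with probability at least $0.9$.

The output $\tilde x$ has the same law under both priors, and $\|\tilde x\|+\|\tilde x+b\|\ge b$. Under one of the priors, $\psi=\tilde x-m$ therefore has norm at least $b/2$ with probability at least $1/2$. Fix that prior and consider $\langle x^\circ-m,\psi\rangle$.

Blocks containing a start contribute at most $2\|\psi\|/\sqrt{M_0}$. Given the data and the decoder's coins, the other blocks contribute independent centered terms of total variance at most $4\|\psi\|^2/M_0$. By Chebyshev's inequality, with probability at least $0.99$ the inner product has modulus at most $22\|\psi\|/\sqrt{M_0}\le b\|\psi\|/8$. On these events,
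$$\|x^\circ-\tilde x\|^2\ge\|x^\circ-m\|^2+b^2/8 .$$
Since $\|x^\circ-m\|\le2$, it follows that
$$\|x-\tilde x\|\ge\|x-m\|+b^2/40-2\sqrt{C/L}.$$
A constant has one Fourier term, so $\|x-m\|\ge\|X-X_{(1)}\|_2$. For small $c$, the last term is at most $b_0^2/80$. All these events hold together with probability at least $0.39$. Averaging over the prior gives a fixed choice of the $x_l$ with the required property. ∎

**Long ramps.** *Proof of (b).* Put $L=N/\lceil4N/D\rceil\in[D/5,D/4]$ and $n=\lfloor L/2\rfloor-1$. Consider
$$x(t)=-\left(\frac{\sin((n+1)\pi t/L)}{(n+1)\sin(\pi t/L)}\right)^2,\qquad z(t)=x(t)+\sin^{2n}(\pi t/L).$$
Both are inputs with at most $2n+1\le s$ terms, and $\|z-x\|\ge\binom{2n}n4^{-n}\ge1/(2\sqrt n)$.

Since $x=-1$ at every multiple of $L$, each reading of $x$ is at most $-1+\sigma L\le-1/2$. Wherever $x\le-1/2$, we have $0\le z-x\le\zeta:=(2/(n+1)^2)^n$. Consequently
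$$t_x(\tau)\le t_z(\tau)\le t_x(\tau+\zeta/\sigma).$$
Averaging over $\tau$ shows that the readings of $x$ and $z$ differ by at most $\zeta$ in mean absolute value. The exact readings of $z$ are thus readings of $x$ with local errors, and $\eta^2\le20\zeta$ with probability at least $0.9$.

With positive probability this bound and both guarantees hold for the same output. Then $1/(2\sqrt n)\le\Gamma\sqrt{20\zeta}+2\theta$, which gives $\Gamma\ge D^{c_0D}$. ∎

Together with Theorem 5, this determines the best constant as $D^{\Theta(D)}$ for large $D$ and $s\ge D$.

**Number of ramps.** *Proof of (c).* We adapt the counting argument of [16]. Let $r=\lfloor s/2\rfloor$. Greedy packing gives $\exp(\Omega(s\log(N/s)))$ sets $S$ of $r$ positive frequencies whose pairwise intersections have size at most $r/2$. The inputs $r^{-1}\sum_{f\in S}\cos(2\pi ft/N)$ have norm $(2r)^{-1/2}$, and their pairwise distances are at least $(2r)^{-1/2}$.

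Round each reading toward zero to a multiple of $1/(8\Gamma\sqrt r)$. A successful decoder has error at most $1/(4\sqrt r)$, so it identifies $S$. By Lemma 6, $\sum y_i^2\le2\Lambda K/r$ with probability at least $3/4$. On that event the rescaled data form an integer vector of squared norm at most $128\Lambda\Gamma^2K$, and there are $\exp(O_{D,\Gamma}(K))$ such vectors. For some fixed clock and coins, at least half of the inputs satisfy both conditions, and so give distinct vectors. ∎

**Design and limitations.** The simulations in [1] use a $0.25\,\mu$s ramp at a Nyquist rate of 3 MHz. This gives $D=0.75$, slightly above the threshold. Limiting the input to a fixed fraction below $8/(3\pi)\approx0.85$ of full scale, a back-off of about 1.5 dB, restores the hypothesis of Theorem 1(a).

Several questions remain. At $D=2/\pi$ we prove only the additive guarantee. The lower bound above the threshold uses errors of size $O(\sqrt{K/N})$, so it does not cover decoders that require exact readings. At fixed accuracy and for $s\le N^{0.99}$, a factor $\log(2s)$ separates (1) from Theorem 7(c).

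## 5. CONCLUSION

The accuracy of a sub-Nyquist rand PPM converter changes abruptly at a ramp duration of $2/\pi$ Nyquist periods. Below it, and under local errors, pulse averaging removes the bias of signal-dependent sampling and gives $(1+\epsilon)$-optimal sparse approximation in near-linear time. Above it, a noise-stable decoder needs a constant fraction of the Nyquist rate to approach optimality on all inputs, although constant-factor recovery remains possible.
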